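# Limits of regression-based bidirectional proximal causal inference: necessary conditions and information bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Two proxies can identify both causal effects in a confounded feedback system. Min, Zhang and Luo (2025) showed this for a linear model whose errors obey only conditional mean restrictions, assuming that each proxy has a nonlinear regression on the other. They estimate the effects by bidirectional two-stage least squares (Bi-TSLS). We determine how far these results can be improved.

Consider any compactly supported law whose density is bounded above and away from zero. If the confounder enters the equation concerned, we show that nonlinearity is also necessary. The best possible error has order $\min\{1,n^{-1/2}\rho^{-1}\}$, where $\rho$ measures the nonlinearity. With uncorrelated structural errors and nondegenerate parameters, one nonlinear regression identifies both effects, and at least one is needed.

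At laws with smooth independent errors, we derive the information bound of the conditional mean model. Bi-TSLS with the best working function attains it in conditionally normal designs, but can miss it by an arbitrarily large factor in others. We also give a counterexample to an identification claim in the original sensitivity analysis. A final example shows that mutual independence of all errors need not remove the sample size requirement $n\gtrsim\rho^{-2}$.

## 1 Introduction

Many pairs of variables in economics and epidemiology influence each other and also share unmeasured causes. Proximal causal inference adjusts for such causes through two imperfect measurements of them (Kuroki and Pearl, 2014; Miao et al., 2018), but its standard form excludes feedback.

Min et al. (2025) allowed feedback in a linear simultaneous equation model. Each effect is identified when a certain proxy regression is nonlinear, and Bi-TSLS uses that nonlinearity as an instrument. Related sufficient conditions appear in Tien (2022) and Shuai et al. (2023). Later work on reciprocal effects treats binary outcomes with instruments (Deng et al., 2026) and Mendelian randomization through independent component analysis (Mo and Zhao, 2026). Exact identifiability results for linear latent variable models are available when independence and non-normality are assumed (Reiersøl, 1950; Tramontano et al., 2024; Dai et al., 2026).

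However, the model of Min et al. restricts only conditional means, and to our knowledge neither a converse nor an information bound is known for it. Failure of the Bi-TSLS rank condition does not prove that every method fails. Nor does the theory of conditional moment restrictions (Chamberlain, 1987) apply directly, because the restrictions condition on an unobserved variable. A lower bound must construct a second confounder that reproduces the data and obeys all the restrictions at once.

In this paper, we give that construction. It shows that, near a law with a positive bounded density, three identities for the observed density and the conditional mean of the confounder are all that the model requires. From this we obtain necessary and sufficient identification conditions, finite-sample lower bounds at every such law, and an information bound for laws with smooth independent errors.

Section 2 treats identification and sensitivity analysis. Section 3 gives the estimation bounds and a modified estimator. Section 4 presents two analytic examples, and Section 5 discusses limitations. Proofs are in the Supplementary Material that follows.

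## 2 Methodology

### 2.1 Background and Preliminaries

We observe $n$ independent copies of $(V,Z,W,X,Y)$. The covariate vector $V$ includes an intercept, $Z$ and $W$ are scalar proxies, and $U$ is an unobserved scalar confounder. Write $T=(V,Z,W)$, $\beta=\beta_{x\to y}$ and $\beta'=\beta_{y\to x}$. The model $\mathcal M$ of Min et al. is

$$
\begin{aligned}
X&=\beta'Y+\alpha_v^\top V+\alpha_zZ+\alpha_uU+\epsilon_x, & Z&=\delta_uU+\delta_v^\top V+\epsilon_z,\\
Y&=\beta X+\gamma_v^\top V+\gamma_wW+\gamma_uU+\epsilon_y, & W&=\eta_uU+\eta_v^\top V+\epsilon_w,
\end{aligned}\tag{1}
$$

with

$$
E(\epsilon_x\mid U,T)=E(\epsilon_y\mid U,T)=E(\epsilon_z\mid U,V,W)=E(\epsilon_w\mid U,V,Z)=0.\tag{2}
$$

We assume finite second moments, nonsingular $E(VV^\top)$, $\alpha_z\gamma_w\delta_u\eta_u\ne0$ and $|\beta\beta'|<1$.

For $R=(X,Y)^\top$, the reduced form is

$$
R=aZ+bW+cU+AV+\nu,\qquad \beta=a_2/a_1,\quad \beta'=b_1/b_2,
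$$

with $a,b,c\in\mathbb R^2$. The vector $d=(-\beta,1)^\top$ satisfies $d^\top a=0$, $d^\top c=\gamma_u$ and $d^\top\nu=\epsilon_y$. Let $\vartheta$ collect $a,b,c,A$ and the coefficients of the proxy equations. We also put

$$
Z^\circ=\frac{Z-\delta_v^\top V}{\delta_u},\quad W^\circ=\frac{W-\eta_v^\top V}{\eta_u},\quad e_z=Z^\circ-U,\quad e_w=W^\circ-U,\quad H=E(U\mid T).
$$

Split each proxy regression into its linear projection and a remainder:

$$
E(W\mid V,Z)=k_1Z+\lambda_1^\top V+\xi_1,\qquad E(Z\mid V,W)=k_2W+\lambda_2^\top V+\xi_2 .
$$

We measure nonlinearity by $\rho_j=(E\xi_j^2)^{1/2}$. Theorem 1 of Min et al. states that $\rho_1>0$ identifies $\beta$ and $\rho_2>0$ identifies $\beta'$.

Throughout, $Q$ is the true law including $U$, and $P$ is its observed margin. An effect is *identifiable* if it takes the same value in all members of the model with margin $P$.

**Condition 1.** $V$ is bounded. Given $V$, the vector $(U,Z,W,R)$ has a density $q$ satisfying $K^{-1}\le q\le K$ with respect to a product $\mu_u\otimes\mu_z\otimes\mu_w\otimes\mu_r$ of compactly supported probability measures. The measure $\mu_u$ has at least four support points, and the other three have nonsingular covariance.

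Both discrete and continuous variables are allowed. Under Condition 1, the constants $C$ and $t_0$ below depend only on $K$, these measures, the law of $V$ and $\vartheta$. In particular, they do not depend on $\rho_1$ or $\rho_2$.

### 2.2 Identification under the bidirectional causal model

Replacing $U$ by $U+t_1Z+t_2W$ changes the effects and preserves the form of the equations for $X$ and $Y$. It generally violates the proxy restrictions in (2). Our main result says that these can be restored, and that the resulting change in the observed law is proportional to the nonlinearity.

**Theorem 1.** *Under Condition 1, for every $t=(t_1,t_2)$ with $|t|\le t_0$ there is $Q_t\in\mathcal M$ that satisfies Condition 1 with constant $2K$ and has the following properties.*

*(i) Its coefficients of $Z$ and $W$ are $a-t_1c$ and $b-t_2c$, so its effects are*

$$
\beta_t=\beta-\frac{t_1\gamma_u}{a_1-t_1c_1},\qquad \beta'_t=\beta'-\frac{t_2\alpha_u}{b_2-t_2c_2}.
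$$

*(ii) Its observed margin $P_t$ has the same first and second moments as $P$.*

*(iii) $\chi^2(P_t,P)\le C(t_1^2\rho_1^2+t_2^2\rho_2^2)$.*

If $\rho_1=0$, then $t_1$ can vary without changing the observed law at all. This leads to a full characterization.

**Theorem 2.** *Under Condition 1, $\beta$ is identifiable in $\mathcal M$ if and only if either $\rho_1>0$, or $\gamma_u=0$ and $E(X\mid T)$ is nonlinear. Likewise, $\beta'$ is identifiable if and only if either $\rho_2>0$, or $\alpha_u=0$ and $E(Y\mid T)$ is nonlinear.*

Thus, when the confounder enters both equations, the conditions of Min et al. cannot be weakened at any law satisfying Condition 1. For example, with binary proxies and no covariates, neither effect is identifiable.

Model $\mathcal M$ allows $\epsilon_x$ and $\epsilon_y$ to be correlated. Let $\mathcal M_0$ be the submodel with $E(\epsilon_x\epsilon_y)=0$. Write $S(\cdot,\cdot)$ for covariance after linear projection on $V$. In every member of $\mathcal M$, $E(\epsilon_x\epsilon_y)$ equals

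$$
G(\beta,\beta')=S(X-\beta'Y,\,Y-\beta X)-\frac{S(X-\beta'Y,\,W)\,S(Y-\beta X,\,Z)}{S(Z,W)}.\tag{3}
$$

Setting $G=0$ extends the linear proxy formula of Kuroki and Pearl (2014) to feedback. The idea of using a covariance restriction to identify one equation from another is classical (Hausman and Taylor, 1983). Define

$$
G_x=E\epsilon_x^2-\alpha_u\alpha_zE\epsilon_z^2/\delta_u,\qquad G_y=E\epsilon_y^2-\gamma_u\gamma_wE\epsilon_w^2/\eta_u.
$$

**Theorem 3.** *Let $Q\in\mathcal M_0$ satisfy Condition 1 and $\alpha_u\gamma_uG_xG_y\neq0$. If $\max(\rho_1,\rho_2)>0$, both effects are identifiable in $\mathcal M_0$. If $\rho_1=\rho_2=0$, neither is.*

### 2.3 Sensitivity analysis for model (1)

Min et al. also add the terms $\gamma_wR_wW$ and $\alpha_zR_zZ$ to the equations for $X$ and $Y$, respectively, with $R_w$ and $R_z$ known. Their Proposition 1(i) asserts that $\rho_1>0$ still identifies $\beta$, subject to a nondegeneracy condition that holds automatically when $R_w=0$. Their formula for $\beta$, however, involves both $a_2/a_1$ and $b_1/b_2$.

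**Proposition 1.** *For $R_w=0$ and $R_z=1/2$, there is a law in the sensitivity model with $\rho_1>0$ at which $\beta$ is not identifiable.*

Their conclusion remains valid when $\rho_1$ and $\rho_2$ are both positive.

## 3 Estimation

Given a working function $m(V,Z)$, Bi-TSLS regresses $R$ on $(V,Z,W)$ with instruments $(V,Z,m)$. It returns $\hat a_2/\hat a_1$, where $\hat a$ is the coefficient of $Z$. We state results for $\beta$; those for $\beta'$ are symmetric.

**Theorem 4.** *Assume Condition 1 and $\gamma_u\ne0$.*

*(i) For each $n$ there is $\tilde Q\in\mathcal M$, satisfying Condition 1 with constant $2K$, such that every estimator obeys*

$$
\max_{Q'\in\{Q,\tilde Q\}}\operatorname{pr}_{Q'}\left[|\hat\beta-\beta(Q')|\ge C^{-1}\min\{1,n^{-1/2}\rho_1^{-1}\}\right]\ge\tfrac14 .
$$

*(ii) Let $0<\tau<1$ and $n\tau\rho_1^2\ge C$. Under both $Q$ and $\tilde Q$, Bi-TSLS with $m=E_Q(W\mid V,Z)$ has error at most $C(n\tau)^{-1/2}\rho_1^{-1}$ with probability at least $1-\tau$.*

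*(iii) Under the assumptions of Theorem 3, replace $\rho_1$ by $\max(\rho_1,\rho_2)$. Then (i) holds with $\tilde Q\in\mathcal M_0$, and the bound in (ii) holds under $Q$ for an estimator that combines Bi-TSLS with (3). Here $C$ also depends on $G_x$ and $G_y$.*

Weak nonlinearity therefore acts as a weak instrument (Staiger and Stock, 1997) for every procedure, and Bi-TSLS with the right working function has the optimal order.

We next study the constant, at laws that may be unbounded.

**Condition 2.** The variables $(U,V)$, $\epsilon_z$, $\epsilon_w$ and $\nu$ are mutually independent with finite fourth moments. Each of $\epsilon_z$, $\epsilon_w$ and $\nu$ has a positive, continuously differentiable density with finite Fisher information for location. The conditional density of $U$ given $V$ is positive and continuous on $\mathbb R\times\operatorname{supp}(V)$. Finally, $c\ne0$.

Condition 2 describes the true law only. The model in which estimators must be regular is still $\mathcal M$. Put

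$$
\Omega=\operatorname{var}(\nu),\quad \omega^{-2}=c^\top\Omega^{-1}c,\quad \sigma_y^2=E\epsilon_y^2,\quad s_z^2=Ee_z^2,\quad s_w^2=Ee_w^2.
$$

Let $\zeta$ be the residual of $Z$ after linear projection on $\{V,E(W\mid V,Z)\}$, and let $\zeta_0$ be its residual on $\{V,W,H\}$. Write $D^2=E\zeta^2$ and $D_0^2=E\zeta_0^2$. When $\rho_1>0$, we have $D^{-2}=S(Z,Z)^{-1}+k_1^2\rho_1^{-2}$ and $D\le D_0$.

**Theorem 5.** *Assume Condition 2. If $\rho_1>0$, the information bound for $\beta$ along the submodels of $\mathcal M$ described in Section S5 is*

$$
\mathcal V=\frac1{a_1^2}\left\{\frac{\gamma_u^2\kappa}{D^2}+\frac{\sigma_y^2-\gamma_u^2\omega^2}{D_0^2}\right\},\qquad \min(\omega^2,s_w^2)\le\kappa\le\omega^2+s_w^2,\tag{4}
$$

*where $\kappa$ is defined in (S7). No regular estimator has asymptotic variance below $\mathcal V$. If, moreover, $H=h_zZ^\circ+h_wW^\circ+g(V)$ for some constants $h_z,h_w$ and function $g$, then $\kappa=\omega^2+s_w^2$ and $D_0=D$.*

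*If $\rho_1=0$ and $\gamma_u\ne0$, no regular asymptotically linear estimator exists.*

Formula (4) shows that only the component of $a$ along $c$ depends on $\rho_1$ for its identification. The other component can be learned from the nonlinearity of $H$, which may be much stronger. Algorithm 1 exploits this by a reduced-rank projection, in the spirit of Anderson and Rubin (1949) and Deaner (2021).

> **Algorithm 1.** Projected Bi-TSLS estimation of $\beta$.
>
> 1. Compute $\hat a$ by Bi-TSLS. Let $\hat\Sigma$ be the sample covariance of its two instrumental variable residuals.
> 2. Regress $R$ on $(V,Z,W,m_0)$ by least squares, for a second working function $m_0(T)$. Let $\bar a$ and $\bar c$ be the coefficients of $Z$ and $m_0$.
> 3. Set $\hat\Pi=\bar c\,\bar c^\top\hat\Sigma^{-1}/(\bar c^\top\hat\Sigma^{-1}\bar c)$ and $a^*=\bar a+\hat\Pi(\hat a-\bar a)$. Return $a_2^*/a_1^*$.

**Proposition 2.** *Assume Condition 2 and $\rho_1>0$.*

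*(i) For every square-integrable $m$ satisfying the instrumental variable rank condition, Bi-TSLS has asymptotic variance at least $(\sigma_y^2+\gamma_u^2s_w^2)/(a_1^2D^2)$. Equality holds for $m=E(W\mid V,Z)$.*

*(ii) With that $m$ and $m_0=H$, Algorithm 1 is asymptotically normal. Its variance is (4) with $\kappa$ replaced by $\omega^2+s_w^2$.*

In (ii), $H$ can be replaced by whichever of $E(X\mid T)$ and $E(Y\mid T)$ is nonlinear without changing the estimator.

With these working functions, Algorithm 1 never has larger asymptotic variance than Bi-TSLS. It is within the factor $(\omega^2+s_w^2)/\min(\omega^2,s_w^2)$ of the bound. If $U$ equals a nonlinear function of $V$ plus independent normal noise, and the proxy errors are normal, then $H$ has the form in Theorem 5. In such designs Bi-TSLS with the best $m$ is exactly efficient.

## 4 Analytic Examples

### 4.1 Unbounded loss of efficiency

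Let $V=(1,V_1)^\top$, $U=U_0+\varepsilon(V_1^2-1)$, $Z=U+\epsilon_z$ and $W=U+\epsilon_w$. Let $U_0$ and $\epsilon_z$ be standard logistic and let $V_1,\epsilon_w,\epsilon_x,\epsilon_y$ be standard normal, all independent. Take $\alpha_u=1$ and $\gamma_u=\varepsilon$, and fix the remaining coefficients.

**Proposition 3.** *As $\varepsilon\downarrow0$, the asymptotic variance of Bi-TSLS is at least a constant times $\varepsilon^{-2}$, for every $m$. That of Algorithm 1, with the working functions of Proposition 2, stays bounded.*

### 4.2 Mutually independent errors

The alternatives in Theorem 1 need not have independent errors. One might therefore hope that assuming independence and using higher moments would remove the requirement $n\gtrsim\rho_1^{-2}$. The next example shows that this fails in general. It adapts the familiar exchange of sources in latent linear models (Hoyer et al., 2008).

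Let $U$ have an absolutely continuous density with Fisher information $I$ for location. Let $\epsilon_1,\epsilon_2$ have any centred laws with positive finite variances, whose sum is $\sigma^2$. Let $\epsilon_x,\epsilon_y$ be $N(0,5/4)$, and let all five variables be independent. Define $Q^\pm\in\mathcal M_0$ by

$$
X=\mp\tfrac12Y+5Z-2U+\epsilon_x,\qquad Y=\pm\left(\tfrac12X+\tfrac52W-4U\right)+\epsilon_y,
$$

with $(Z,W)=(U+\epsilon_1,U+\epsilon_2)$ under $Q^+$ and $(Z,W)=(U-\epsilon_2,U-\epsilon_1)$ under $Q^-$. Both effects change sign between the two models.

**Proposition 4.** *If $n\le(I\sigma^2)^{-1}$, every test between $Q^+$ and $Q^-$ errs with probability at least $1/4$ under one of them. Suppose further that $U=LU_0$ for a fixed non-normal $U_0$ with mean zero, variance one and finite Fisher information. Then, for large $L$, both models have $\rho_1,\rho_2\ge C_0/L$ for a constant $C_0>0$.*

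Both effects are therefore identifiable. Yet determining their signs takes at least of order $L^2\gtrsim\rho_1^{-2}$ observations, however far the proxy errors are from normal. Since large $L$ means highly reliable proxies, better proxies make this problem harder.

## 5 Conclusion

For laws satisfying Condition 1 with confounding in both equations, the nonlinearity conditions of Min et al. are exact, and their estimator has the optimal order when the working function is well chosen. Two improvements remain available. Uncorrelated structural errors let one nonlinear regression serve for both effects, and a projection step can reduce the variance by an unbounded factor.

Several limitations should be noted. Conditions 1 and 2 both exclude the simulation designs of Min et al., in which $U$ takes only two values given $V$. Our upper bounds treat the working functions as known. We have not constructed an estimator attaining (4) when $\kappa<\omega^2+s_w^2$. Finally, Proposition 4 uses normal structural errors and does not apply to models that require $\epsilon_x$ and $\epsilon_y$ to be independent and non-normal.

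## Supplementary Material

### S1. Reconstructing the confounder

In this section $v$ ranges over a bounded set. Write $z^\circ,w^\circ$ for the values of $Z^\circ,W^\circ$, and put $\bar r(u)=az+bw+cu+Av$.

Call a bounded function $\Gamma(v,u,z,w,r)$ *$\vartheta$-balanced* if, with $\Gamma_0=\int\Gamma\,d\mu_r$,

$$
\int\{r-\bar r(u)\}\Gamma\,d\mu_r=0,\qquad \int(z^\circ-u)\Gamma_0\,d\mu_z=0,\qquad \int(w^\circ-u)\Gamma_0\,d\mu_w=0 .
$$

A conditional density satisfies (2) with parameter $\vartheta$ exactly when it is $\vartheta$-balanced.

Call a pair of bounded functions $\Delta(v,z,w,r)$, $\Delta_1(v,z,w)$ *$\vartheta$-admissible* if, with $\Delta_0=\int\Delta\,d\mu_r$,

$$
\int(r-az-bw-Av)\Delta\,d\mu_r=c\Delta_1,\tag{S1}
$$

$$
\int(z^\circ\Delta_0-\Delta_1)\,d\mu_z=0,\tag{S2}
$$

$$
\int(w^\circ\Delta_0-\Delta_1)\,d\mu_w=0.\tag{S3}
$$

Integrating over $u$ shows that a balanced $\Gamma$ yields the admissible pair $(\int\Gamma\,d\mu_u,\int u\Gamma_0\,d\mu_u)$. The next lemma is a converse.

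**Lemma 1.** *Let the four measures be as in Condition 1. For every $\vartheta$-admissible pair there is a $\vartheta$-balanced $\Gamma$ with $\int\Gamma\,d\mu_u=\Delta$ and $\|\Gamma\|_\infty\le C(\|\Delta\|_\infty+\|\Delta_1\|_\infty)$. The constant is locally uniform in $\vartheta$.*

*Proof.* Fix $v$. Choose the following dual bases:

- affine functions $\phi_0,\phi_1$ of $z$ with $\int(z^\circ)^i\phi_{i'}\,d\mu_z=1\{i=i'\}$ for $i,i'\in\{0,1\}$;
- affine functions $\chi_0,\chi_1$ of $w$ with the same property for $w^\circ$ and $\mu_w$;
- polynomials $\pi_0,\dots,\pi_3$ of degree at most three with $\int u^h\pi_{h'}\,d\mu_u=1\{h=h'\}$ for $0\le h,h'\le3$. These exist because $\mu_u$ has at least four support points.

For $i,l\in\{0,1\}$, define

$$
\mathsf L_if=\int(z^\circ)^if\,d\mu_z,\quad \mathsf M_lf=\int(w^\circ)^lf\,d\mu_w,\quad \mathsf N=\mathrm{Id}-\sum_i\phi_i\mathsf L_i,\quad \mathsf N'=\mathrm{Id}-\sum_l\chi_l\mathsf M_l .
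$$

Equations (S2) and (S3) say that $\mathsf L_1\Delta_0=\mathsf L_0\Delta_1$ and $\mathsf M_1\Delta_0=\mathsf M_0\Delta_1$. Hence, for $i,l,j\in\{0,1\}$, the quantities

$$
B_{i+j}=\mathsf L_i\Delta_j,\qquad B'_{l+j}=\mathsf M_l\Delta_j,\qquad B''_{i+l+j}=\mathsf L_i\mathsf M_l\Delta_j
$$

depend only on the indicated sums. Put $\phi^u=\phi_0+u\phi_1$ and $\chi^u=\chi_0+u\chi_1$, and define

$$
\Gamma_0=\sum_{h=0}^1\pi_h\,\mathsf N\mathsf N'\Delta_h+\phi^u\sum_{h=0}^2\pi_h\,\mathsf N'B_h+\chi^u\sum_{h=0}^2\pi_h\,\mathsf NB'_h+\phi^u\chi^u\sum_{h=0}^3\pi_hB''_h .
$$

For $j=0,1$, duality gives

$$
\int u^j\Gamma_0\,d\mu_u=\Big(\mathsf N+\sum_i\phi_i\mathsf L_i\Big)\Big(\mathsf N'+\sum_l\chi_l\mathsf M_l\Big)\Delta_j=\Delta_j .
$$

Integration against $(z^\circ-u)\,d\mu_z$ annihilates both $\phi^u$ and the range of $\mathsf N$, and therefore annihilates $\Gamma_0$. The same holds for $(w^\circ-u)\,d\mu_w$.

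Let $r_0$ and $\Sigma_r$ be the mean and covariance of $\mu_r$. For $x\in\mathbb R^2$, put

$$
\Phi_x(r)=1+(x-r_0)^\top\Sigma_r^{-1}(r-r_0).
$$

This function has integral one and first moment $x$. Now set

$$
\Gamma=\Gamma_0\Phi_{\bar r(u)}+\Big\{\Delta-\int\Gamma_0\Phi_{\bar r(u)}\,d\mu_u\Big\}.
$$

The term in braces has zero integral in $r$, and by (S1) it has zero first moment in $r$. Thus $\Gamma$ is balanced and $\int\Gamma\,d\mu_u=\Delta$. The norm bound holds because all the dual functions are uniformly bounded. ∎

Under Condition 1, write

$$
q_0=\int q\,d\mu_r,\quad p=\int q\,d\mu_u,\quad p_0=\int q_0\,d\mu_u,\quad p_1=\int uq_0\,d\mu_u=Hp_0 .
$$

**Lemma 2.** *Assume Condition 1. Let $(\tilde p,\tilde p_1)$ be $\tilde\vartheta$-admissible, with $\tilde p$ integrating to one for each $v$. If*

$$
\varepsilon=|\tilde\vartheta-\vartheta|+\|\tilde p-p\|_\infty+\|\tilde p_1-p_1\|_\infty\le C^{-1},
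$$

*then $\tilde p$ is the observed conditional density of a member of $\mathcal M$ that has parameter $\tilde\vartheta$ and satisfies Condition 1 with constant $2K$.*

*Proof.* Using the parameter $\tilde\vartheta$, define

$$
\mathsf P_zf=f-\phi_1\int(z^\circ-u)f\,d\mu_z,\qquad \mathsf P_wf=f-\chi_1\int(w^\circ-u)f\,d\mu_w.
$$

These operators commute, and they enforce the second and third balance equations. Put $q_0^*=\mathsf P_z\mathsf P_wq_0$. Since $q$ is $\vartheta$-balanced, $\|q_0^*-q_0\|_\infty\le C\varepsilon$.

Let $\tilde r(u)$ be $\bar r(u)$ computed at $\tilde\vartheta$. Then

$$
q^*=q+q_0^*\Phi_{\tilde r(u)}-q_0\Phi_{\bar r(u)}
$$

is $\tilde\vartheta$-balanced and lies within $C\varepsilon$ of $q$.

Subtract the admissible pair of $q^*$ from $(\tilde p,\tilde p_1)$. The difference is $\tilde\vartheta$-admissible with norm at most $C\varepsilon$, so Lemma 1 gives a corresponding $\Gamma$. The function $q^*+\Gamma$ is balanced and has margin $\tilde p$. For small $\varepsilon$ it lies in $[(2K)^{-1},2K]$.

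The parameter restrictions of $\mathcal M$ are open conditions, so $\tilde\vartheta$ satisfies them too. Multiplying the new reduced form by $(1,-\tilde\beta')$ and $(-\tilde\beta,1)$ recovers (1). ∎

### S2. Proof of Theorem 1

We have $k_1=\delta_u\eta_uS(U,U)/S(Z,Z)$, and similarly for $k_2$. Under Condition 1, therefore, $k_j$, $1/k_j$, $\lambda_j$ and $\xi_j$ are bounded.

Define $\vartheta_t$ by $a_t=a-t_1c$ and $b_t=b-t_2c$, with $c$ and $A$ unchanged, and by

$$
w_t^\circ=w^\circ+t_2w+t_1\frac{w-\lambda_1^\top v}{k_1},\qquad z_t^\circ=z^\circ+t_1z+t_2\frac{z-\lambda_2^\top v}{k_2}.
$$

Then $|\vartheta_t-\vartheta|\le C|t|$.

Put $p_1^t=p_1+(t_1z+t_2w)p_0$. The pair $(p,p_1^t)$ satisfies (S1) at $\vartheta_t$. Let $p_z$ and $p_w$ be the margins of $p_0$. The other two equations fail by

$$
\int(w_t^\circ p_0-p_1^t)\,d\mu_w=\frac{t_1\xi_1p_z}{k_1},\qquad \int(z_t^\circ p_0-p_1^t)\,d\mu_z=\frac{t_2\xi_2p_w}{k_2}.
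$$

To cancel the first term, compute $\chi_1$ and $\bar r$ at $\vartheta_t$, and set

$$
\Delta^{(1)}=-\frac{t_1\xi_1p_z}{k_1}\,\chi_1(w)\,\Phi_{\bar r(z_t^\circ)}(r),\qquad \Delta_1^{(1)}=z_t^\circ\Delta_0^{(1)}.
$$

This pair satisfies (S1) and (S2). The left side of (S3) equals $-t_1\xi_1p_z/k_1$, because $\int\chi_1\,d\mu_w=0$ and $\int w_t^\circ\chi_1\,d\mu_w=1$. Define $(\Delta^{(2)},\Delta_1^{(2)})$ by exchanging the roles of the two proxies.

The sum of the three pairs is $\vartheta_t$-admissible and lies within $C|t|$ of $(p,p_1)$. Its first component $p_t=p+\Delta^{(1)}+\Delta^{(2)}$ integrates to one. Lemma 2 now gives $Q_t$.

Part (i) follows from $\beta_t-\beta=d^\top a_t/(a_t)_1$ and its counterpart for $\beta'$. Part (iii) follows from $p\ge K^{-1}$ and $|p_t-p|\le C(|t_1\xi_1|+|t_2\xi_2|)$.

For (ii), take a polynomial of degree at most two in $(v,z,w,r)$. Integrating it against $\Phi_{\bar r(z_t^\circ)}\,d\mu_r$ gives a polynomial of degree at most two in $(v,z,w)$. The function $\chi_1$ does not depend on $v$, and integration against $\chi_1\,d\mu_w$ removes all terms free of $w$. What remains is affine in $(v,z)$, and hence orthogonal to $\xi_1$. So $\Delta^{(1)}$ changes no first or second moment, and the same holds for $\Delta^{(2)}$. ∎

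For later use, note what happens when $t_2=0$. The law of $(V,Z)$ is unchanged, and $E(W\mid V,Z)$ changes only in that $\xi_1$ is multiplied by a constant $1+O(t_1)$.

### S3. Proofs of Theorems 2 and 3 and Proposition 1

**Lemma 3.** *Suppose $Ee_w^2>0$, $Z$ is not a function of $V$, and $H=h_zZ^\circ+h_wW^\circ+g(V)$. Then $h_w\ne1$ and*

$$
E(W^\circ\mid V,Z)=\frac{h_zZ^\circ+g(V)}{1-h_w}.
$$

*Proof.* Since $E(W^\circ-H\mid V,Z)=0$, we have $(1-h_w)E(W^\circ\mid V,Z)=h_zZ^\circ+g(V)$. If $h_w=1$, then $h_z=0$ and $g=0$, so $H=W^\circ$. This would give $Ee_w^2=E(e_wW^\circ)=E\{(W^\circ-H)W^\circ\}=0$, a contradiction. ∎

*Proof of Theorem 2.* By symmetry it suffices to treat $\beta$.

For sufficiency, note that every member of $\mathcal M$ satisfies

$$
R=aZ+(b+c/\eta_u)W+A^*V+(\nu-ce_w),\qquad E(\nu-ce_w\mid V,Z)=0,\tag{S4}
$$

for some matrix $A^*$. If $\rho_1>0$, this determines $a$. This is the argument of Min et al.

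Next suppose that $\gamma_u=0$ and $E(X\mid T)$ is nonlinear. Then $d^\top E(R\mid T)$ is linear in $(V,W)$. In any other representation, $E(R\mid T)=\tilde aZ+\tilde bW+\tilde AV+\tilde c\tilde H$, where $\tilde H$ must be nonlinear. Hence $d^\top\tilde c=0$, and then $d^\top\tilde a=0$. Thus $\tilde\beta=\beta$.

For necessity, let $\rho_1=0$. If $\gamma_u\ne0$, apply Theorem 1 with $t_2=0$. If $\gamma_u=0$ and $E(X\mid T)$ is linear, then $c$ is a multiple of $(1,\beta)^\top$. So either $c=0$ or $H$ is linear.

- If $c=0$, take $\tilde U=Z$ and $\tilde\epsilon_z=0$. The equation for $W$ is valid because $\rho_1=0$. Replace $(a,c)$ by $(a-x,x)$ for a small $x$ not parallel to $a$.
- If $H=h_1Z+h_2W+h_3^\top V$, then Lemma 3 and $k_1\ne0$ give $h_1\ne0$. The pair $(p,p_1)$ is admissible for the coefficients $(a-h_1x,\ b-h_2x,\ c+x,\ A-xh_3^\top)$. Apply Lemma 2 with a small $x$ not parallel to $a$.

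In each case the observed law is unchanged and $\beta$ changes. ∎

*Proof of Theorem 3.* Up to linear terms in $V$,

$$
X-\beta'Y=(\alpha_z\delta_u+\alpha_u)U+\alpha_z\epsilon_z+\epsilon_x,\qquad Y-\beta X=(\gamma_w\eta_u+\gamma_u)U+\gamma_w\epsilon_w+\epsilon_y.
$$

By (2), the variables $U$, $\epsilon_z$, $\epsilon_w$ and $(\epsilon_x,\epsilon_y)$ are mutually uncorrelated, and the errors are orthogonal to $V$. Substitution gives (3).

The function $G$ is affine in each argument and depends only on observed second moments. At the true effects in $\mathcal M_0$,

$$
\frac{\partial G}{\partial\beta}=-S\!\left(\epsilon_x-\frac{\alpha_u\epsilon_z}{\delta_u},\,X\right)=-\frac{G_x}{1-\beta\beta'},\qquad \frac{\partial G}{\partial\beta'}=-\frac{G_y}{1-\beta\beta'}.
$$

Both derivatives are nonzero. So if either effect is identified, the equation $G=0$ determines the other. This proves the first claim.

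For every small $t_1$, there is $\tilde\beta'$ with $G(\beta_t,\tilde\beta')=0$ and $|\tilde\beta'-\beta'|\asymp|\beta_t-\beta|\asymp|t_1|$. Since $\alpha_u\ne0$, there is $t_2$ with $\beta_t'=\tilde\beta'$ and $|t_2|\asymp|t_1|$. By Theorem 1(ii), $P_t$ has the same function $G$ as $P$, so $Q_t\in\mathcal M_0$. If $\rho_1=\rho_2=0$, then $P_t=P$ while both effects differ. ∎

*Proof of Proposition 1.* Let $V=1$ and let $U$ be uniform on $[-1/2,1/2]$. Given $U$, let $W$ and $Z$ be independent with

$$
\operatorname{pr}(W=\pm1\mid U)=\frac{1\pm U}2,\qquad \operatorname{pr}(Z=z\mid U)=\frac13+U\left(\frac z2+\frac{3z^2-2}{12}\right),\quad z\in\{-1,0,1\}.
$$

Both proxies have conditional mean $U$. Since $E(W\mid Z)=Z/8+(3Z^2-2)/48$, we have $\rho_1>0$. Since $W$ is binary, $\rho_2=0$.

Let $\mu_r$ be uniform on $[-20,20]^2$. Give $R$ the conditional density $\Phi_x$ with $x=(Z+U,Z+W)^\top$. Condition 1 holds, with $a=(1,1)^\top$, $b=(0,1)^\top$ and $c=(1,0)^\top$.

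By Theorem 1 with $t_1=0$, the same observed law arises from $b=(-t_2,1)^\top$ for all small $t_2$. In the sensitivity model with $R_w=0$, these reduced forms correspond to

$$
\beta'=\frac{b_1}{b_2}=-t_2,\qquad \beta=\frac{a_2}{a_1}(1+R_z\beta')-R_z=\frac{1-t_2}2 .
$$

Hence $\beta$ is not identifiable. ∎

### S4. Proof of Theorem 4

(i) Take $t_2=0$, and let $t_1$ be a sufficiently small multiple of $\min\{1,n^{-1/2}\rho_1^{-1}\}$. Then $\chi^2(P_t,P)\le1/(4n)$. The $n$-fold products have $\chi^2$ divergence at most $e^{1/4}-1$, and so total variation distance at most $1/2$. Since $|\beta_t-\beta|\asymp t_1$, Le Cam's two-point argument gives the claim with $\tilde Q=Q_t$.

(ii) The instruments may be taken to be $(V,Z,\xi_1/\rho_1)$, which have bounded second moments. Their cross-moment matrix with $(V,Z,W)$ is block triangular, with last diagonal entry $\rho_1$. Its inverse therefore has norm at most $C/\rho_1$.

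The regressors and the residual in (S4) are bounded. By Chebyshev's inequality, with probability at least $1-\tau$, both the sample cross-moment matrix and the sample instrument–residual moments lie within $C(n\tau)^{-1/2}$ of their means. When $n\tau\rho_1^2$ is large enough, it follows that $|\hat a-a|\le C(n\tau)^{-1/2}\rho_1^{-1}$ and $|\hat a_1|\ge|a_1|/2$. The bound for $\beta$ follows. By the last paragraph of Section S2, the same argument applies under $\tilde Q$.

(iii) For the lower bound, repeat (i) with $t_2$ chosen as in the proof of Theorem 3. For the upper bound, use (ii) directly if $\rho_1\ge\rho_2$. Otherwise estimate $\beta'$ by Bi-TSLS and solve the sample version of $G=0$ for $\beta$. The coefficients of $G$ are estimated within $C(n\tau)^{-1/2}$, and $\partial G/\partial\beta\ne0$, so the same order is obtained. ∎

### S5. Proofs of Theorem 5 and Proposition 2

*Submodels.* Densities are now taken with respect to Lebesgue measure and the law of $V$. We use two kinds of paths in $\mathcal M$.

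1. The density is proportional to $q+t\Gamma$, where $\Gamma$ is bounded, compactly supported and balanced. The score is $\Gamma/q$ minus its mean, and $\beta$ is constant.
2. The parameter $\vartheta$ varies while the law of $(U,V,\epsilon_z,\epsilon_w,\nu)$ stays fixed. Each score is a regressor multiplied by the location score of the corresponding error.

These paths are differentiable in quadratic mean, and composing them adds their scores. The observed scores are the conditional expectations of these scores given the data, and they form a linear space.

A *gradient* is a centred, square-integrable function $\psi$ of the data whose covariance with each score equals the derivative of $\beta$ along that path. The information bound is the least variance of a gradient. If a gradient exists, this bound is a lower bound on the asymptotic variance of every regular estimator (van der Vaart, 1998, Theorem 25.20). The influence function of any regular asymptotically linear estimator is a gradient.

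*Step 1: the form of a gradient.* Apply Lemma 1 with uniform measures on boxes. Paths of the first kind then give $\int\psi\Delta=0$ for every bounded, compactly supported admissible pair.

First take $\Delta_1=0$ and let $\Delta$ have zero integral and zero first moment in $r$. This shows that $\psi$ is affine in $r$, say

$$
\psi=F_0(T)+F(T)^\top(R-aZ-bW-AV).
$$

Any $(\Delta_0,\Delta_1)$ satisfying (S2) and (S3) extends to an admissible pair through $\Delta=\Delta_0\Phi_{az+bw+Av}+\Delta_1(\Phi_c-\Phi_0)$. Hence $\int(F_0\Delta_0+c^\top F\Delta_1)=0$ for all such $(\Delta_0,\Delta_1)$.

Let $\Xi(v,z,w)$ be bounded and compactly supported away from $\{z^\circ=w^\circ\}$, with $\int\Xi\,dw=0$. The choice $\Delta_0=\Xi/(z^\circ-w^\circ)$, $\Delta_1=z^\circ\Delta_0$ satisfies (S2) and (S3). Thus

$$
f_1=\frac{F_0+z^\circ c^\top F}{z^\circ-w^\circ}
$$

integrates to zero against every such $\Xi$, so it is a function of $(v,z)$ almost everywhere. By symmetry, $f_2=(F_0+w^\circ c^\top F)/(w^\circ-z^\circ)$ is a function of $(v,w)$. Since $f_1+f_2=c^\top F$ and $w^\circ f_1+z^\circ f_2=-F_0$, we obtain

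$$
\psi=F^\top\nu-f_1e_w-f_2e_z,\qquad c^\top F=f_1+f_2.\tag{S5}
$$

*Step 2: its variance.* Write $F=\omega^2(f_1+f_2)\Omega^{-1}c+F_\perp$, so that $c^\top F_\perp=0$. Conditioning on $(U,T)$ gives

$$
E\psi^2=E(F_\perp^\top\Omega F_\perp)+J(f_1,f_2),\qquad J=\omega^2E(f_1+f_2)^2+E(f_1e_w+f_2e_z)^2 .
$$

Given $(U,V)$, the variables $f_1$ and $f_2$ are independent and their sum is square-integrable. They therefore have finite conditional means $m_j$ and variances $v_j$.

The conditional second moment of $f_1+f_2$ is at least $v_1+v_2$. By the Cauchy–Schwarz inequality, that of $f_1e_w+f_2e_z$ is at least

$$
s_w^2(m_1^2+v_1)+s_z^2(m_2^2+v_2)-2s_zs_w\sqrt{v_1v_2}\ \ge\ s_w^2m_1^2+s_z^2m_2^2 .
$$

Consequently,

$$
J\ge\min(\omega^2,s_w^2)\,Ef_1^2+\min(\omega^2,s_z^2)\,Ef_2^2.\tag{S6}
$$

In particular, $F$, $f_1$ and $f_2$ are square-integrable.

*Step 3: paths of the second kind.* The location score of an error has mean zero, and its covariance with that error is the identity. Also $\partial\beta/\partial a=d/a_1$. By independence, the remaining conditions on a gradient are therefore

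$$
E(FZ)=d/a_1,\qquad F\perp(V,W,U),\qquad f_1,f_2\perp(V,U),
$$

where $\perp$ denotes orthogonality in $L^2$. Conversely, these conditions and (S5) define a gradient for any square-integrable $F,f_1,f_2$.

Orthogonality to $(V,U)$ implies $f_1\perp W$ and $f_2\perp Z$. The conditions then separate into two groups:

$$
f_1,f_2\perp(V,U),\qquad E(f_1Z)=\gamma_u/a_1,\qquad E(f_2W)=0,
$$

and

$$
F_\perp\perp(V,W,H),\qquad E(F_\perp Z)=d_\perp/a_1,\qquad d_\perp=d-\gamma_u\omega^2\Omega^{-1}c.
$$

If $\rho_1=0$, then $Z$ lies in the span of $V$ and $E(W\mid V,Z)$, which forces $E(f_1Z)=0$. So no gradient exists when $\gamma_u\ne0$.

*Step 4: minimization.* Let $\rho_1>0$. The function $\zeta$ is orthogonal to $(V,W,H)$. Hence $D^2=E(\zeta Z)=E(\zeta\zeta_0)$, which gives $D\le D_0$.

The optimal $F_\perp$ is $d_\perp\zeta_0/(a_1D_0^2)$, and $d_\perp^\top\Omega d_\perp=\sigma_y^2-\gamma_u^2\omega^2$. By homogeneity of $J$, we obtain (4) with

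$$
\kappa=D^2\inf\big\{J(f_1,f_2):\ f_1,f_2\perp(V,U),\ E(f_1Z)=1,\ E(f_2W)=0\big\},\tag{S7}
$$

where $f_1\in L^2(V,Z)$ and $f_2\in L^2(V,W)$.

Every feasible $f_1$ has $E(f_1\zeta)=1$, so $Ef_1^2\ge D^{-2}$. With (S6), this proves the lower bound on $\kappa$. The feasible choice $(\zeta/D^2,0)$ proves the upper bound.

Finally, suppose $H=h_zZ^\circ+h_wW^\circ+g(V)$. By Lemma 3, $\zeta$ lies in the span of $V$, $Z$ and $g$, and $Z-\zeta$ lies in the span of $V$, $W$ and $H$. The second fact gives $\zeta_0=\zeta$.

A feasible direction $(x_1,x_2)$ in (S7) has both components orthogonal to $V,Z,W$ and $U$. They are then orthogonal to $H$, and hence to $g$ and $\zeta$. The derivative of $J$ at $(\zeta/D^2,0)$ in this direction is thus proportional to $E(\zeta e_z\,x_2e_w)$.

Now $\zeta$ is a multiple of $e_z$ plus a function of $(U,V)$. So this expectation is a multiple of $E(x_2e_w)=E\{x_2(W^\circ-U)\}=0$. Since $J$ is convex, $(\zeta/D^2,0)$ is optimal and $\kappa=\omega^2+s_w^2$. ∎

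*Proof of Proposition 2.* By (S4), Bi-TSLS has influence function $f(\epsilon_y-\gamma_ue_w)/a_1$. Here $f$ is the element of the span of $(V,Z,m)$ that satisfies $f\perp(V,W)$ and $E(fZ)=1$. As in Step 4, $Ef^2\ge D^{-2}$, with equality when $m=E(W\mid V,Z)$. This proves (i).

For (ii), $H$ is nonlinear by Lemma 3, so the regression in step 2 has full rank. The estimators $\hat a$ and $\bar a$ of $a$ have influence functions $\zeta(\nu-ce_w)/D^2$ and $\zeta_0\{\nu+c(U-H)\}/D_0^2$.

In probability, $\bar c\to c$ and $\hat\Sigma\to\Omega+s_w^2cc^\top$. Hence $\hat\Pi\to\Pi=\omega^2cc^\top\Omega^{-1}$. We have $\Pi c=c$ and

$$
a^*-a=\hat\Pi(\hat a-a)+(\mathrm{Id}-\hat\Pi)(\bar a-a).
$$

The influence function of $a_2^*/a_1^*$ is therefore

$$
\frac1{a_1}\left\{\frac{\gamma_u\zeta}{D^2}\left(\omega^2c^\top\Omega^{-1}\nu-e_w\right)+\frac{\zeta_0}{D_0^2}\,d_\perp^\top\nu\right\}.
$$

Its two terms are uncorrelated because $c^\top d_\perp=0$, and its variance is as stated. ∎

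### S6. Proofs of Propositions 3 and 4

*Proof of Proposition 3.* Put $g=\varepsilon(V_1^2-1)$. Since $U_0$ and $\epsilon_z$ are exchangeable, $E(W\mid V,Z)=(Z+g)/2$. Hence $\rho_1\asymp D\asymp\varepsilon$.

Put $Z_0=Z-g$, $W_0=W-g$ and $H_0=E(U_0\mid Z_0,W_0)$, so that $H=g+H_0$. Suppose $H_0$ were linear. Lemma 3, with the proxies exchanged, would make $E(\epsilon_w\mid W_0)$ linear. Since $\epsilon_w$ is standard normal, this regression is minus the derivative of the log density of $W_0$. Then $W_0$, and hence $U_0$, would be normal, which is false.

So $V,Z_0,W_0,H_0$ are linearly independent, and $D_0$ has a positive limit as $\varepsilon\downarrow0$. Since $\gamma_u/D$ stays bounded, Proposition 2 gives both claims. ∎

*Proof of Proposition 4.* In both models, the reduced form is

$$
X=4Z-W+\nu_x,\qquad Y=2(\epsilon_1+\epsilon_2)+\nu_y,
$$

where $\nu$ is standard bivariate normal and independent of $(U,\epsilon_1,\epsilon_2)$.

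Under $Q^-$ we can write $(Z,W)=(U'+\epsilon_1,U'+\epsilon_2)$ with $U'=U-\epsilon_1-\epsilon_2$. The data are thus the same function of $(U,\epsilon_1,\epsilon_2,\nu)$ under $Q^+$ as of $(U',\epsilon_1,\epsilon_2,\nu)$ under $Q^-$.

Let $f$ be the density of $U$. The squared Hellinger distance between the observed laws is at most

$$
E\int\left\{\sqrt{f(u+\epsilon_1+\epsilon_2)}-\sqrt{f(u)}\right\}^2du\le\frac{I\sigma^2}4 .
$$

The total variation distance between the $n$-fold products is then at most $(nI\sigma^2)^{1/2}/2$. This proves the first claim.

For the second, work in either model and write $Z=U+\epsilon_z$ with $s^2=E\epsilon_z^2$. Then $k_1=L^2/(L^2+s^2)$. For a smooth, compactly supported $\varphi$, dominated convergence gives

$$
L\,E\{\varphi(Z/L)\xi_1\}=L\,E\big[\varphi(Z/L)\{(1-k_1)Z-\epsilon_z\}\big]\longrightarrow s^2E\{U_0\varphi(U_0)-\varphi'(U_0)\}.
$$

By Stein's characterization of the normal law, the limit is nonzero for some $\varphi$. Hence $\rho_1\ge C_0/L$ for large $L$, and the same argument applies to $\rho_2$. ∎
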